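# Transformers Cannot Shortcut EM: A Study on Chaotic Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can run classical unsupervised algorithms in a forward pass. For Gaussian mixture models (GMMs), Chen, Wu and Fang approximate $L$ steps of the Expectation-Maximization (EM) algorithm with $O(L)$ layers. We prove, without any complexity assumption, that this depth is optimal for simulating EM with transformers of polynomial size. The reason is that EM can be chaotic, although it never decreases the likelihood. We construct a well-separated GMM in the plane and run EM on an i.i.d. sample, with the correct number of components and the usual random initialization. With high probability, moving one sample point by a distance exponentially small in $L$ changes the $L$-th iterate, and every later one, by many standard deviations. A softmax transformer of depth $o(L)$ cannot follow such changes, even with exponentially large weights. Conversely, $4L$ layers follow EM from arbitrary initializations, with size polynomial in the logarithm of the inverse error.

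## 1 Introduction

A common way to explain what a transformer can do in context is to exhibit weights under which it executes a known algorithm. These constructions usually spend a few layers per iteration. They do not tell us whether a cleverer network could skip most of the iterations.

EM for Gaussian mixtures is a natural test case. Chen, Wu and Fang (2026) use one softmax layer for each E-step and one for each M-step. They note that this improves on the $O(KL)$ layers used by He et al. (2025) for $K$ components. There are reasons to expect further savings. EM has no step size, it is monotone in the likelihood, and it converges quickly for two balanced components (Daskalakis et al., 2017) or from a warm start (Kwon and Caramanis, 2020).

We ask two questions. (i) Is the outcome of EM a *stable* function of a typical sample from a well-separated GMM? (ii) Can a transformer of polynomial size reproduce $L$ steps of EM with $o(L)$ layers? The answer to both is no.

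**Main Contributions.**

- We show that randomly initialized EM can be chaotic on a correctly specified, well-separated mixture in $\mathbb R^2$. The chaotic phase can last for polynomially many steps, and it decides where EM ends up.
- We deduce that polynomial-size transformers need $\Omega(L)$ layers to approximate the $L$-th iterate, or any later one. Shallower transformers succeed with probability $o(1)$.
- We give a matching $4L$-layer simulation that needs neither separation nor a warm start.

**Related works.** Jin et al. (2016) show that randomly initialized EM can fail with high probability, because distant clusters trap the initial means. We use this trapping idea. For $k$-means on adversarial data, Har-Peled and Sadri (2005) make the boundary between two clusters creep along a line, which resembles the clock in our construction. Vattani (2011) obtains exponentially long runs in the plane, and Roughgarden and Wang (2016) prove that predicting the final clustering is PSPACE-complete. Chaos is also known for gradient descent with large steps (Liang and Montúfar, 2025). Park et al. (2026) execute Lloyd's algorithm with one transformer layer per step.

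**Comparison with prior lower bounds.** The $k$-means results choose both the data and the initialization adversarially. We choose only the true parameter. Chen, Peng and Wu (2024) prove unconditional lower bounds for causally masked transformers of bounded precision, whereas our transformers are unmasked and real-valued.

Counting oscillations and iterating a triangle wave are ideas from Telgarsky (2016). His bound for $\ell$ layers of polynomial gates has $\ell^2$ in the exponent, so it would give at best a depth of order $\sqrt L$ here. Dooley et al. (2026) bound the oscillations of a fixed softmax transformer on $N$ tokens by $2^{O(N^4)}$, with no restriction on the weights. This exceeds the number of oscillations we produce. We prove a bound of $S^{O(\ell)}$ for size $S$ by resetting the polynomial degree after each layer, in the spirit of Yomdin (2008).

**Sharpness of our results.** At polynomial size, our two depth bounds differ by a constant factor. The lower bound allows polynomially many heads and weights of norm $e^{\mathrm{poly}}$, as the construction of Chen, Wu and Fang requires. Our mixture satisfies the separation part of their assumption (A1), and only their warm start is dropped. The lower bound concerns reproducing EM. It does not say that estimating the mixture needs large depth.

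**Organization.** Section 2 fixes the model, Section 3 states the results and outlines the proofs, and Section 4 concludes. Formal statements and complete proofs are in the appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The standard normal density and distribution function are $\varphi$ and $\Phi$. Constants in $O(\cdot)$ are universal.

## 2 Methodology

### 2.1 Preliminaries

A sample $\mathbf X=(X_1,\dots,X_N)$ from the GMM $\theta^*=(\pi_k^*,\mu_k^*)_{k\in[K]}$ consists of points $X_i=\mu^*_{y_i}+\xi_i$. The labels $y_i\sim\pi^*$ and the noise vectors $\xi_i\sim\mathcal N(0,I_d)$ are all independent. Put
$$R_{\min}=\min_{k\ne k'}\|\mu_k^*-\mu_{k'}^*\|,\qquad R_{\max}=\max_k\|\mu_k^*\|,\qquad \pi_{\min}=\min_k\pi_k^* .$$
One step of EM is
$$w_{ik}=\frac{\pi_ke^{-\|X_i-\mu_k\|^2/2}}{\sum_{k'}\pi_{k'}e^{-\|X_i-\mu_{k'}\|^2/2}},\qquad \pi_k\leftarrow\frac1N\sum_iw_{ik},\qquad \mu_k\leftarrow\frac{\sum_iw_{ik}X_i}{\sum_iw_{ik}} .$$
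*Random initialization* sets $\pi_k=1/K$ and $\mu_k=X_k$. We call $X_1,\dots,X_K$ the *seeds*, and write $\boldsymbol\mu^{(t)}(\mathbf X)$ for the means after $t$ steps from this initialization.

**Definition 1 (Transformer).** We use the architecture of Chen, Wu and Fang. A layer acts on tokens $\mathbf h_i\in\mathbb R^D$ by attention with $M$ heads, followed by an MLP of hidden dimension $D'$:
$$\mathbf h_i\leftarrow\mathbf h_i+\sum_{m=1}^M\sum_j\operatorname{softmax}_j\big(\langle\mathbf Q_m\mathbf h_i,\mathbf K_m\mathbf h_j\rangle\big)\mathbf V_m\mathbf h_j,\qquad \mathbf h_i\leftarrow\mathbf h_i+\mathbf W_2\operatorname{ReLU}(\mathbf W_1\mathbf h_i).$$

### 2.2 The simulation task

**Definition 2 (Size).** A transformer has *size at most $S$*, for an integer $S$, if:

- $N$, $D$, $D'$, $M$, the number of tokens and the number of layers are at most $S$;
- every weight matrix has operator norm at most $e^S$;
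- every input entry is a polynomial of degree at most two in $\mathbf X$, with coefficients bounded by $e^S$.

Its output $\mathrm{TF}(\mathbf X)\in(\mathbb R^d)^K$ is read from fixed entries of the last layer.

This covers both the linear read-in of Chen, Wu and Fang and their theoretical encoding, which stores $\mu_k$ and $\|\mu_k\|^2$. Their softmax pooling readout amounts to one more layer with $K$ heads, at polynomial cost in size. The weights may depend on $\theta^*$, $N$ and $L$. We compare means up to relabeling:
$$\operatorname{dist}(\boldsymbol\mu,\boldsymbol\mu')=\min_{\sigma}\max_k\|\mu_k-\mu'_{\sigma(k)}\| .$$

## 3 Theoretical understandings

### 3.1 The depth needed to simulate EM

Let $n$ be large and $4\le L\le n$.

**Theorem 1 (Informal).** *There is a planar GMM with $R_{\min}\ge n$, and with $K$, $R_{\max}$ and $1/\pi_{\min}$ polynomial in $n$, that has the following property. With probability $1-o(1)$ over a sample of polynomial size, moving one seed by $n^{-\Omega(L)}$ changes every EM iterate from time $L$ onward by at least $n^2$.*

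**Theorem 2 (Informal).** *On this GMM, a transformer of size $S$ with at most $cL\log n/\log S$ layers comes within distance $n$ of some $\boldsymbol\mu^{(t)}(\mathbf X)$, $t\ge L$, with probability only $o(1)$.*

**Theorem 3 (Informal).** *A $4L$-layer transformer approximates $L$ steps of EM within $\varepsilon$, for all bounded data and initializations. Its size is polynomial in the problem parameters and in $\log(1/\varepsilon)$.*

**Remark 1.** Take $N$ polynomial in $n$ and divisible by $K$, and let $S$ be any sufficiently large fixed power of $n$. Then the least depth that simulates $L$ steps is $\Theta(L)$. Taking $L=n$ shows that locating a limit point of EM needs $N^{\Omega(1)}$ layers.

**Remark 2.** Chen, Wu and Fang also implement $L$ tensor power steps exactly, using $2L$ ReLU-attention layers. There a linear lower bound is immediate: the target has degree $2^L$ in the initial vector, and each layer at most triples the degree of a piecewise polynomial. No such argument applies to approximating EM.

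### 3.2 Proof Ideas

**Proof Idea of Theorem 1.** Place two heavy clusters far apart, with one fitted mean on each, and put many light clusters near the boundary between them. In coordinates $z\in\mathbb R^2$ for the offset and tilt of this boundary, one EM step is close to
$$z\mapsto\sum_r\bar f_r(\langle v_r,z\rangle)\,v_r .$$
The light clusters let us prescribe the increasing functions $\bar f_r$.

We make $z$ drift through a sequence of windows, so that its coarse position acts as a clock. Each window applies its own monotone map to the fine position. A triangle wave is a difference of two increasing functions, and three consecutive windows compute it. After about $L/3$ folds, the sign of the result sends EM into one of two traps.

**Proof Idea of Theorem 2.** Vary one input coordinate, and suppose the hidden state is a polynomial on some interval. After polynomially many cuts, each softmax extends holomorphically to a disc around each piece. Its Taylor polynomial is then exponentially accurate, with no increase in degree. So the output is nearly constant on each of $S^{O(\ell)}$ intervals, while EM changes on the scale $n^{-\Omega(L)}$.

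**Proof Idea of Theorem 3.** We keep the E-step and M-step heads of Chen, Wu and Fang. Their MLPs compute logarithms and squares with width inversely proportional to the error, which is too costly when errors grow exponentially. We compute these functions with extra attention heads.

## 4 Conclusion and discussions

Monotonicity of the likelihood does not make EM predictable, even on its own model in the plane. A transformer of polynomial size that reproduces EM must spend a constant number of layers per step on average. Appendix A discusses the limits of this conclusion.

# Appendix

**Organization of the Appendix.** Appendix A lists limitations. Appendices B, C and D prove Theorems 1, 2 and 3.

**Additional notations.** Throughout, $n$ is sufficiently large, and $o(1)$ refers to $n\to\infty$, uniformly in $L$, $N$ and the transformer. A function is $O_1(a)$ if its supremum and its Lipschitz constant are both $O(a)$. We use the standard facts that softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, and that log-softmax is $2$-Lipschitz in $\ell_\infty$.

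## A Limitations and future work directions

The hard mixture is specially designed. Its number of components grows with $L$, and we have not optimized the large exponents. We do not know whether similar behavior occurs for bounded $K$ or under $k$-means++ seeding.

Like the model it addresses, the lower bound uses real-valued inputs and no layer normalization. It does not cover encodings that spell out the binary digits of the data. It also says nothing about the warm-start regime, where EM is stable.

## B Formal statement of Theorem 1 and proofs

### B.1 Formal statement of Theorem 1

**Theorem B.1.** *There is a universal constant $C$ such that, for every large $n$ and every $4\le L\le n$, there are a number $0<\delta\le n^{-L/12}$ and a GMM in $\mathbb R^2$ with*
$$R_{\min}\ge n,\qquad K,\ R_{\max},\ 1/\pi_{\min}\le n^C,$$
*for which the following holds.*

*Let $n^{2C}\le N\le e^n$ and fix an integer $G\ge1$. One can select $G$ distinct seeds, using only the labels of the seeds, with the following property. For $e\in\{0,1\}^G$, obtain $\mathbf X^e$ from $\mathbf X$ by moving the $i$-th selected seed by $(-2\delta e_i,0)$. Then with probability $1-o(1)$,*
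$$\operatorname{dist}\big(\boldsymbol\mu^{(t)}(\mathbf X^e),\boldsymbol\mu^{(t')}(\mathbf X^{e'})\big)\ge n^2\qquad\text{for all }e\ne e'\text{ and all }t,t'\ge L .$$

The proof uses the parameters
$$T=\lfloor (L-1)/3\rfloor,\quad W=n^3,\quad A=n^4,\quad\kappa=n^{7/2},\quad\Lambda=n^{10},\quad\varepsilon=n^{-5},\quad\delta=n^{-1/2}(2n)^{1-T}.$$
Since $3T+1\le L\le6T$, we have $\delta\le n^{-T/2}\le n^{-L/12}$.

### B.2 Construction of a planar map that folds

Let $v_0=(1,0)$ and $v_\pm=(1,\pm2)$. Then
$$\langle v_0,v_r\rangle=1\ \text{ for } r\in\{0,+,-\},\qquad\langle v_\pm,v_\pm\rangle=5,\qquad\langle v_+,v_-\rangle=-3 .$$
Define the triangle wave $\tau(y)=2n\operatorname{dist}(y,2W\mathbb Z)-A$. It has slopes $\pm2n$, range $[-A,A]$, corners on $W\mathbb Z$ and zeros on $W/2+W\mathbb Z$. It satisfies $\tau(y\pm W)=-\tau(y)$.

For $0\le t<3T$, define the following nondecreasing functions.

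| $t$ | $g_{t,0}(y)$ | $g_{t,+}(y)$ | $g_{t,-}(y)$ |
|---|---|---|---|
| $0$ | $\kappa y$ | $0$ | $0$ |
| $3j+1$ | $0$ | $(\tau(y)+3ny)/5$ | $ny$ |
| $3j+2$ | $0$ | $y$ | $0$ |
| $3j$, $j\ge1$ | $y$ | $0$ | $0$ |

We join them into three continuous piecewise linear functions $f_r$.

- On the $t$-th *window*, set $f_r(t\Lambda+y)=(t+1)\Lambda/3+g_{t,r}(y)$ for $|y|\le4n^6$. Interpolate linearly between consecutive windows.
- After the last window, $f_0$ keeps its final value, which we call $h_0$. Each $f_\pm$ is constant until $3T\Lambda$, rises linearly to $h_\pm=n^{12}$ at $3T\Lambda+1$, and then stays constant.
- Going left from the first window, $f_r$ falls linearly to $-h_r$ over a unit interval, and then stays constant.

On the windows, $|g_{t,r}|\le4n^{19/2}<\Lambda/6$ and $0<f_r\le n^{11}$. So each $f_r$ is nondecreasing from $-h_r$ to $h_r$, and is $2n^{12}$-Lipschitz. With $\xi\sim\mathcal N(0,1)$, put
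$$\bar f_r(y)=\mathbb Ef_r(y+\xi),\qquad F(z)=\sum_r\bar f_r(\langle v_r,z\rangle)\,v_r .$$

At distance at least $n$ from the corners of $f_r$, the difference $\bar f_r-f_r$ and its derivative are $O(n^{12}e^{-n^2/2})$. Since $\sum_rv_r=(3,0)$, we obtain
$$F\big((t\Lambda,0)+x\big)=\big((t+1)\Lambda,0\big)+\sum_rg_{t,r}(\langle v_r,x\rangle)\,v_r+O_1(\varepsilon).\tag{1}$$
This holds on any convex subset of $[-n^6,n^6]^2$. When $t\equiv1\pmod3$, we also require that $\langle v_+,x\rangle$ stay at distance at least $n$ from $W\mathbb Z$ on that subset.

The two *traps* are
$$\Omega_\pm=\{z:\ \langle v_\pm,z\rangle\ge3T\Lambda+2n,\ \ \langle v_\mp,z\rangle\le3T\Lambda-2n\}.$$

**Lemma B.1.** *If $z\in\Omega_\pm$, then $\Omega_\pm$ contains the unit disc around $F(z)$, and $\pm F_2(z)\ge\frac32n^{12}$.*

*Proof.* For $z\in\Omega_+$, the three coefficients of $F(z)$ satisfy $\bar f_+=n^{12}-o(1)$, $\bar f_-\le n^{11}+o(1)$ and $|\bar f_0|\le n^{11}$. Hence
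$$\langle v_+,F\rangle=\bar f_0+5\bar f_+-3\bar f_-\ge4n^{12},\qquad\langle v_-,F\rangle=\bar f_0-3\bar f_++5\bar f_-\le-2n^{12},$$
and $F_2=2(\bar f_+-\bar f_-)\ge\frac32n^{12}$. Since $0\le3T\Lambda\le n^{11}$, the claim follows. The case of $\Omega_-$ is symmetric. ∎

EM will realize a perturbation of $F$ with one extra coordinate. Write $\zeta=(z,u)$, and let
$$\mathcal B=[-5n^{12},5n^{12}]^2\times[-\tfrac12,\tfrac12],\qquad I=[-\sqrt n/2,\sqrt n/2].$$
Both coordinates of $F$ are at most $4n^{12}$ in absolute value, so the maps below send $\mathcal B$ into its interior.

**Lemma B.2.** *Suppose $\Psi(\zeta,s)=(F(z),0)+O_1(\varepsilon)$ on $\mathcal B\times I$, and $\zeta_0(s)=(s,a,0)+O_1(\varepsilon)$ on $I$ for a constant $|a|\le\sqrt n$. Put $\zeta_{t+1}(s)=\Psi(\zeta_t(s),s)$. Then every $s\in I$ outside a set of Lebesgue measure $O(n^{-1/2})$ satisfies $s+\delta\in I$, and the unit discs around $z_{3T}(s)$ and $z_{3T}(s+\delta)$ lie in different traps.*

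*Proof.* Let $x^t=\zeta_t-(t\Lambda,0,0)$. For $0\le j<T$, let $y_j$ be the first coordinate of $x^{3j+1}$. The *branches* are the $2n$ intervals
$$I_k=[kW+2n,\ (k+1)W-2n],\qquad-n\le k<n .$$

*Step 1: three steps make one fold.* By (1),
$$x^1=\big(\kappa(s+O_1(\varepsilon)),0,0\big)+O_1(\varepsilon),\tag{2}$$
so $|y_0|\le A$. Now let $x^{3j+1}=x$ range over $I_k\times[-\frac12,\frac12]^2$. On this box the function
$$\varrho(x):=5g_{3j+1,+}(x_1+2x_2)-3g_{3j+1,-}(x_1-2x_2)=\tau(x_1+2x_2)+12nx_2$$
is affine. The next two local states have norm $O(n^5)$, so (1) applies to them. The three successive linear parts have norms $O(n)$, $O(1)$ and $O(1)$. Composing them gives, as functions of $(x,s)$,
$$x^{3j+3}=(\varrho(x)v_+,0)+O_1(n^{-4}),\qquad x^{3j+4}=(\varrho(x),0,0)+O_1(n^{-4}),\tag{3}$$
where the second formula is for $j<T-1$.

Thus, while the orbit stays in the branches, the last two coordinates of $x^{3j+1}$ are $O(n^{-4})$ and $y_{j+1}=\tau(y_j)+O(n^{-3})$. Since $|\tau|\le A-4n^2$ on the branches, $y_{j+1}\in[-A,A]$.

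*Step 2: expansion.* We use the invariant cone argument of hyperbolic dynamics. Suppose $y_i(s)$ and $y_i(s')$ lie in a common branch for each $i<j$, and put $\Delta_i=|y_i(s)-y_i(s')|$. We claim that for each $i\le j$:

- $|s-s'|\le\Delta_i$;
- the last two coordinates of $x^{3i+1}(s)-x^{3i+1}(s')$ are at most $n^{-4}\Delta_i$ in absolute value.

By (2), $\Delta_0=(1+O(\varepsilon))\kappa|s-s'|$, and the claim holds for $i=0$. If it holds for some $i<j$, then (3) gives $\Delta_{i+1}=2n(1+O(n^{-4}))\Delta_i$. The other two differences become $O(n^{-4})\Delta_i\le n^{-4}\Delta_{i+1}$, which proves the claim. As $j\le n$,
$$\Delta_j=(1+O(n^{-3}))\,\kappa(2n)^j|s-s'|.\tag{4}$$

*Step 3: the exceptional set.* Put $\vartheta_j=2n+2W(2n)^{j-T+1}$ for $j<T-1$, and $\vartheta_{T-1}=3n$. Then $\sum_j\vartheta_j=O(n^2)$. Call $s$ *exceptional* if $s+\delta\notin I$, or if $\operatorname{dist}(y_j(s),\frac W2\mathbb Z)<\vartheta_j$ for some $j$.

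Suppose $j$ is the first such index. Then $y_0,\dots,y_{j-1}$ follow one of $(2n)^j$ sequences of branches, and $y_j$ lies in one of $4n+1$ intervals of length $2\vartheta_j$. By (4), each pair of choices confines $s$ to a set of diameter at most $4\vartheta_j/(\kappa(2n)^j)$. So the exceptional set has measure at most
$$\delta+O\Big(\frac n\kappa\sum_j\vartheta_j\Big)=O(n^{-1/2}).$$

*Step 4: the sign changes.* Let $s$ be non-exceptional and $s'=s+\delta$. Note that $\kappa\delta=W(2n)^{1-T}$. By (4) and induction, for each $j<T-1$ we have $\Delta_j\le\vartheta_j-2n$, so $y_j(s')$ lies in the same branch as $y_j(s)$. Applying (4) once more gives
$$y_{T-1}(s')=y_{T-1}(s)\pm W+O(1).$$

Both points lie in $[-A,A]$, at distance at least $2n$ from $\frac W2\mathbb Z$. They are therefore in branches, and their $\tau$-values have opposite signs and magnitude at least $4n^2$. For either parameter, (3) gives
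$$\langle v_+,z_{3T}\rangle=3T\Lambda+5\tau(y_{T-1})+o(1),\qquad\langle v_-,z_{3T}\rangle=3T\Lambda-3\tau(y_{T-1})+o(1).$$
This places the two unit discs in different traps. ∎

### B.3 Construction of the mixture

Let $J=n^{17}$. For each $r$ and each $i\in[J]$, place an atom of mass $2h_r/J$ at the first point where $f_r$ reaches $-h_r+2h_ri/J$. Number all the atoms by $j\in[3J]$. Atom $j$ has position $b_j$, mass $q_j$ and direction $v_{r(j)}=(1,\alpha_j)$.

The step function that starts at $-h_r$ and jumps at the atoms of $f_r$ is uniformly within $2\varepsilon$ of $f_r$. Convolution with $\varphi$ turns this into an $O_1(\varepsilon)$ error, since $\varphi'$ is integrable. With $h=h_0+h_++h_-$, we get
$$\sum_jq_j\Phi\big(\langle v_{r(j)},z\rangle-b_j\big)v_{r(j)}=F(z)+(h,0)+O_1(\varepsilon),\qquad\sum_jq_jv_{r(j)}=(2h,0).\tag{5}$$

Let $R=n^{C_0}$. Call a function *negligible* if it is $O_1(n^{c}/R)$ with $c$ independent of $C_0$. Only finitely many exponents $c$ occur below. We choose $C_0$ so large that all these negligible functions are $O_1(\varepsilon)$.

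The *gadget* is the measure
$$\nu=\mathcal N\big((R+h,0),I_2\big)+\mathcal N\big((-R-h,0),I_2\big)+\frac1R\sum_jq_j\,\mathcal N(c_j,I_2),\qquad c_j=(-b_j,\ R\alpha_j+jn).$$
Its first two components are the *anchors*, and the others are the *light clusters*. Its total mass is $|\nu|=2+2h/R$. The offsets $jn$ keep its centers at mutual distance at least $n$.

The true mixture consists of $n$ *copies*, translated by $(iR^3,0)$ for $i\in[n]$, of the measure
$$\frac2K\cdot\frac{\nu}{|\nu|}+\Big(\frac1n-\frac2K\Big)\mathcal N\big((R^2,0),I_2\big),\qquad K=n(3J+3).$$
We call the last component the *reservoir*. The mixture has exactly $K$ components and satisfies the parameter bounds of Theorem B.1.

### B.4 Results for population EM on the gadget

Consider two fitted components $(\pi_\pm,\mu_\pm)$. Put $\lambda=\log(\pi_+/\pi_-)$, $\Delta=\mu_+-\mu_-$ and $\bar\mu=(\mu_++\mu_-)/2$. Define coordinates $\zeta=(z_1,z_2,u)$ by
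$$z_1=\frac{\lambda-\langle\Delta,\bar\mu\rangle}{\Delta_1},\qquad z_2=\frac{R\Delta_2}{\Delta_1},\qquad1+u=\frac{\Delta_1}{2R}.$$
With $\operatorname{sig}(y)=1/(1+e^{-y})$, the responsibility of the $+$ component is exactly
$$w_\zeta(x)=\operatorname{sig}\big(2R(1+u)(x_1+z_1+z_2x_2/R)\big).$$
A two-component EM step therefore depends on the current parameters only through $\zeta$.

Write $\mu_\pm=(\pm R,0)+o_\pm$. As a function of $(o_+,o_-,\lambda)$ on the ball of radius $n^{13}$,
$$\zeta=\Big(-\frac{o_{+,1}+o_{-,1}}2,\ \frac{o_{+,2}-o_{-,2}}2,\ 0\Big)+\text{negligible}.\tag{6}$$
Define the moments
$$(m_+,M_+)=\int w_\zeta(x)\,(1,x)\,d\nu,\qquad(m_-,M_-)=\int(1-w_\zeta(x))\,(1,x)\,d\nu .$$
The EM step for $\nu$ returns $\mu_\pm=M_\pm/m_\pm$ and $\lambda=\log(m_+/m_-)$.

**Lemma B.3.** *As functions of $\zeta\in\mathcal B$, the updated parameters satisfy*
$$\mu_\pm=\big(\pm R-F_1(z),\ \pm F_2(z)\big)+O_1(\varepsilon),\qquad\lambda=O_1(\varepsilon).\tag{7}$$
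*The updated coordinates are $(F(z),0)+O_1(\varepsilon)$. Both conclusions remain true if the moments are perturbed by $O_1(R^{-2})$.*

*Proof.* Let $x=\pm(R+h,0)+\xi$ come from an anchor. If $\|\xi\|\le R/4$, then $\pm(x_1+z_1+z_2x_2/R)\ge R/2$. So the responsibility of the opposite component is $O_1(R^{O(1)}e^{-R^2/2})$. Larger $\xi$ contribute $O_1(R^{O(1)}e^{-R^2/64})$ to the moments. Up to an error $O_1(R^{-2})$, each anchor is thus assigned entirely to its own component.

For a light cluster, let $\mathcal L$ be an independent logistic variable, so that $\operatorname{sig}(y)=\mathbb P(\mathcal L\le y)$. Put
$$Y_j=\langle v_{r(j)},z\rangle-b_j+\frac{z_2(jn+\xi_2)}R-\frac{\mathcal L}{2R(1+u)} .$$
Integrating over $\xi_1$ gives
$$\mathbb E\,w_\zeta(c_j+\xi)=\mathbb E\,\Phi(Y_j),\qquad\mathbb E\big[w_\zeta(c_j+\xi)\,\xi\big]=\big(\mathbb E\,\varphi(Y_j),\ \mathbb E\,\xi_2\Phi(Y_j)\big).$$
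Since $\Phi'$ and $\Phi''$ are bounded, the first expression is $\Phi(\langle v_{r(j)},z\rangle-b_j)$ plus a negligible function. The second is $O_1(1)$. Also, $c_j/R-(0,\alpha_j)$ is negligible.

Summing with weights $q_j/R$ and using (5), we find
$$m_\pm=1+\frac{h\pm F_1(z)+O_1(\varepsilon)}R,\qquad M_\pm=\pm\big(R+h,\ F_2(z)\big)+O_1(\varepsilon).$$
These formulas absorb any perturbation of size $O_1(R^{-2})$. Expanding $1/m_\pm$ to first order gives (7), with a negligible remainder. Then (6) gives the updated coordinates. ∎

### B.5 Results for empirical EM

Call a copy *live* if its gadget contains exactly two seeds, one from each anchor. Condition on the labels of the seeds, fix a live copy, and translate it to the origin. Let $\xi_\pm$ be the noise vectors of its two anchor seeds, and put
$$s=-\tfrac12(\xi_{+,1}+\xi_{-,1}),\qquad a=\tfrac12(\xi_{+,2}-\xi_{-,2}).$$
We vary $s$ by changing $\xi_{+,1}$ alone. Moving the right anchor seed by $(-2\delta,0)$ replaces $s$ by $s+\delta$.

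Let $\Psi(\zeta,s)$ be the two-component EM step on the sample points drawn from this gadget. Let $\zeta_0(s)$ be the coordinates of the initialization by the two seeds.

**Lemma B.4.** *Let $N\ge R^{C_1}$ for a large constant $C_1$. With probability $1-o(1)$ over the non-seed points, the following holds whenever $|\xi_{-,1}|,|\xi_{+,2}|,|\xi_{-,2}|\le\sqrt n$. The empirical update satisfies (7) on $\mathcal B\times I$, and $\Psi$ and $\zeta_0$ satisfy the hypotheses of Lemma B.2.*

*Proof.* The claim about $\zeta_0$ is (6) with $o_\pm=(\pm h,0)+\xi_\pm$ and $\lambda=0$.

Give each gadget point mass $K|\nu|/(2(N-K))$. This common scaling does not affect EM. The non-seed points then form a random measure $\hat\nu$, which is an average of $N-K$ i.i.d. terms with expectation $\nu$.

On $\mathcal B$, the moment integrands and their $\zeta$-derivatives of order at most two are bounded by an envelope $\Gamma(x)=R^{O(1)}(1+\|x\|)^3$, with $\int\Gamma^2d\nu\le R^{O(1)}$. By Markov's inequality, $\int\Gamma\,d\hat\nu\le R^{O(1)}$ with probability at least $1-1/R$. On this event, the empirical and population moments and their gradients are $R^{O(1)}$-Lipschitz.

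It therefore suffices to compare them on a grid in $\mathcal B$ with $R^{O(1)}$ points. At each grid point, the variances are at most $R^{O(1)}/N$. For large $C_1$, Chebyshev's inequality and a union bound show that the moments of $\hat\nu$ and $\nu$ differ by $O_1(R^{-2})$, with probability $1-o(1)$.

The two seeds add $O_1(R^{O(1)}/N)=O_1(R^{-2})$ as functions of $(\zeta,s)$. Now apply Lemma B.3. ∎

It remains to compare this isolated system with the full algorithm. Split the sample into *groups*: the chosen gadget, its reservoir, and each of the other copies taken whole. Assign each fitted component to the group of its seed.

Suppose every noise vector has norm at most $2n$. Then the first two groups lie in discs of radius $3R$, and the others lie in discs of radius $2R^2$. Any two of these discs, with radii $r$ and $r'$, have centers at a distance $d_*\ge(R/3)\max(r,r')\ge R^2$.

**Lemma B.5.** *Suppose also that each group contains a seed and $N\le e^n$. Then every fitted mean stays within distance $1$ of its group's disc for all time. At each step, the updated means and log weight ratios within a group are within $e^{-R^2}$ of those given by one EM step on that group alone, from the same current parameters.*

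*Proof.* We argue by induction, with the extra invariant that the components of each group have total weight at least $1/(2N)$. This holds initially.

Put $p_i=\sum_k\pi_ke^{-\|X_i-\mu_k\|^2/2}$ and $u_{ik}=w_{ik}/\pi_k=e^{-\|X_i-\mu_k\|^2/2}/p_i$. If $X_i$ belongs to a group of radius $r$, then $e^{-5r^2}/(2N)\le p_i\le1$. Hence $u_{ik}\ge e^{-5r^2}$ when component $k$ is in the same group. When it is in another group, $\|X_i-\mu_k\|\ge(1-9/R)d_*$, so $u_{ik}\le e^{-0.4d_*^2}$.

In the M-step for component $k$, a point from another group thus has weight at most $e^{-d_*^2/3}$ relative to any point of the component's own group. It lies within $2d_*$ of those points. Removing all such points changes the mean, and the logarithm of $\sum_iw_{ik}$, by at most $e^{-R^4/4}$.

Removing the components of other groups multiplies each remaining responsibility by a factor in $[1,1+2e^{-0.4R^4}]$. Since $r\le2R^2$, the total change is below $e^{-R^2}$.

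The isolated update has its means in the group's disc. The group's new total weight is at least $(1-e^{-0.4R^4})/N\ge1/(2N)$. This completes the induction. ∎

### B.6 Proof of Theorem B.1

Choose $C$ so large that the parameter bounds hold and $n^{2C}\ge R^{C_1}$.

Each anchor has weight $p=(1+o(1))/K$. A given copy is live with probability
$$K(K-1)p^2(1-2/K)^{K-2}\to e^{-2}.$$
Two given copies are both live with probability
$$K(K-1)(K-2)(K-3)p^4(1-4/K)^{K-4}\to e^{-4}.$$
By Chebyshev's inequality, at least $n/10$ copies are live with probability $1-o(1)$. Some reservoir lacks a seed with probability at most $ne^{-K/(2n)}=o(1)$. Some noise vector has norm above $n$ with probability at most $Ne^{-n^2/2}=o(1)$.

Select the right anchor seeds of the first $G$ live copies, choosing arbitrarily if there are too few. Fix one of these copies. With probability $1-o(1)$, Lemma B.4 applies and $s\in I$. Given everything except $\xi_{+,1}$, the variable $s$ is Gaussian with variance $1/4$, so its density is at most $1$. Hence it avoids the exceptional set of Lemma B.2 with probability $1-o(1)$. Since $G$ is fixed, we may assume all of this for every selected copy.

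Run the full algorithm on $\mathbf X^e$. Let $\tilde\zeta_t$ be the coordinates of the two components in the $i$-th selected gadget, and put $s'=s+e_i\delta$. Then $\tilde\zeta_0=\zeta_0(s')$. By Lemma B.5, (6) and (7), inductively $\tilde\zeta_t\in\mathcal B$ and
$$\|\tilde\zeta_{t+1}-\Psi(\tilde\zeta_t,s')\|=O(e^{-R^2}).$$
The map $\Psi$ is $O(n^{12})$-Lipschitz, so
$$\|\tilde\zeta_{3T}-\zeta_{3T}(s')\|\le n^{O(n)}e^{-R^2}<1 .$$

By Lemma B.2, $\tilde z_{3T}$ lies in a trap that depends on $e$ only through $e_i$, and the two values of $e_i$ give different traps. By Lemma B.1, the orbit never leaves this trap.

Now let $t\ge L\ge3T+1$. By (7) and Lemma B.1, the mean $\mu_+$ at time $t$ is within $O(n^{12})$ of $(R,0)$. Its second coordinate is at least $n^{12}$ in the trap $\Omega_+$ and at most $-n^{12}$ in $\Omega_-$. Every other fitted mean is at distance at least $R$ from $(R,0)$.

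So if $e_i\ne e_i'$, the mean $\mu_+$ of the run on $\mathbf X^e$ is at distance at least $2n^{12}$ from every mean of the run on $\mathbf X^{e'}$, at all times $t,t'\ge L$. ∎

## C Formal statement of Theorem 2 and proofs

### C.1 Formal statement of Theorem 2

**Theorem C.1.** *Take the GMM of Theorem B.1, and let $n^{2C}\le N\le e^n$. Every transformer of size at most $S$ whose number of layers satisfies*
$$1\le\ell\le\frac{L\log n}{840\log S}$$
*obeys*
$$\mathbb P\Big(\operatorname{dist}\big(\mathrm{TF}(\mathbf X),\boldsymbol\mu^{(t)}(\mathbf X)\big)\le n\ \text{ for some }t\ge L\Big)=o(1).$$

### C.2 Oscillation bound for softmax transformers

Let $\overline{\mathrm{TF}}$ denote the output with each entry truncated to $[-S,S]$.

**Lemma C.1.** *Let $S$ be large, and consider a transformer of size at most $S$ with $\ell\ge1$ layers on planar samples. Let one coordinate $s$ of $\mathbf X$ range over $[-S,S]$, with all other coordinates fixed in $[-S,S]$. Then this range splits into at most $S^{35\ell}$ intervals, on each of which every entry of $\overline{\mathrm{TF}}$ varies by at most $1$.*

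*Proof.* Measure a hidden state by $\|\mathbf H\|=\max_i\|\mathbf h_i\|$. The input has norm at most $e^{2S}$. Each layer multiplies the norm by at most $(1+Se^S)(1+e^{2S})\le e^{4S}$. So all hidden states have norm at most $e^{6S^2}$.

Put $U=e^{7S^2}$ and $p=S^4$. On the ball $\|\mathbf H\|\le U$, a layer has Lipschitz constant at most
$$(1+Se^S+4Se^{3S}U^2)(1+e^{2S})\le U^3 .$$

*Claim.* Let $\mathbf H(s)$ be a polynomial of degree at most $p$ on an interval, with $\|\mathbf H(s)\|\le U$ there. Then the interval splits into at most $S^{27}$ pieces, on each of which the image of $\mathbf H(s)$ under one layer is within $U^22^{-p}$ of a polynomial of degree at most $p$.

*Step 1: discard small attention weights.* The scores $a_{mij}(s)=\langle\mathbf Q_m\mathbf h_i,\mathbf K_m\mathbf h_j\rangle$ have degree at most $2p$. Cut at the roots of all nonzero polynomials of the forms $a_{mij}-a_{mij'}$ and $a_{mij}-a_{mij'}+p$. This makes at most $4S^4p$ cuts.

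On each resulting interval $\mathcal J$, every pair $(m,i)$ has a fixed maximizing key $j^*$. Each difference $b_j=a_{mij}-a_{mij^*}$ either stays in $[-p,0]$ or stays at most $-p$. Keep only keys of the first kind. This changes each softmax vector by at most $2Se^{-p}$ in $\ell_1$.

*Step 2: extend to complex discs.* Let $P$ be a real polynomial of degree at most $2p$ with $|P|\le B$ on $\mathcal J$. Markov's polynomial inequality states that $|P'|\le8p^2B/|\mathcal J|$ on $\mathcal J$. Iterating it and summing the Taylor series gives
$$|P(s)-P(s_0)|\le B(e^{1/(4p)}-1)\le\frac B{2p}$$
for all $s_0\in\mathcal J$ and all complex $s$ with $|s-s_0|\le r:=|\mathcal J|/(32p^3)$.

On this disc, every entry of $\mathbf H$ has modulus at most $2U$, and each retained $b_j$ moves by at most $1/2$. It follows that
$$\operatorname{Re}e^{b_j(s)}\ge\tfrac12e^{b_j(s_0)},\qquad|e^{b_j(s)}|\le2e^{b_j(s_0)} .$$
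The retained softmax is therefore holomorphic on the disc, with $\ell_1$ norm at most $4$. Every entry of the resulting attention output has modulus at most $e^{2S}U$ there.

*Step 3: reset the degree.* Cut $\mathcal J$ into $32p^3$ equal pieces. Each lies within $r/2$ of its midpoint. By Cauchy's estimates, the degree-$p$ Taylor polynomial at the midpoint approximates each entry within $e^{2S}U2^{-p}$.

Apply the MLP to these polynomials, and cut at the roots of its nonzero preactivations. This takes at most $S^2p$ cuts per piece. Between cuts, the result is a polynomial of degree at most $p$. The total error is at most $U^22^{-p}$, and the number of pieces is at most
$$(4S^4p+1)\cdot32p^3\cdot(S^2p+1)\le S^{27}.$$
This proves the claim.

Apply the claim layer by layer, starting from the quadratic input. The accumulated error is at most $\ell U^{3\ell+2}2^{-p}\le1/4$, so the approximations stay in the ball of radius $U$. We obtain at most $S^{27\ell}$ pieces, on each of which the output is within $1/4$ of a polynomial of degree at most $p$.

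Finally, cut wherever a nonconstant entry of this polynomial takes a value in $\frac12\mathbb Z\cap[-S,S]$. This multiplies the number of pieces by at most $S^2(4S+1)p+1\le S^8$. On each final piece, the truncated polynomial varies by at most $1/2$ per entry. Hence each entry of $\overline{\mathrm{TF}}$ varies by at most $1$. ∎

### C.3 Proof of Theorem C.1

Call a sample *good* if the event in the theorem holds. Fix $G$, and form the samples $\mathbf X^e$ of Theorem B.1. Given the labels of the seeds, the shifted coordinates are independent Gaussians of unit variance. So the law of each $\mathbf X^e$ is within $G\delta=o(1)$ of that of $\mathbf X$ in total variation, both conditionally and unconditionally.

Since $S\ge N\ge n^{2C}$, all coordinates of all the samples $\mathbf X^e$ lie in $[-S,S]$ with probability $1-o(1)$. The same then holds for all EM means, which are convex combinations of sample points.

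Fix one shifted coordinate and condition on the rest. The probability that a shift by $2\delta$ crosses an endpoint of the partition in Lemma C.1 is at most
$$S^{35\ell}\delta\le n^{L/24}\,n^{-L/12}=o(1).$$
By the total variation bound, the same estimate holds up to $o(1)$ for every edge of the cube $\{0,1\}^G$. So with probability $1-o(1)$, the outputs $\overline{\mathrm{TF}}(\mathbf X^e)$ all agree entrywise within $G$.

Truncation does not increase the distance to an EM iterate. If two of the samples $\mathbf X^e$ were good, their runs would have iterates, at times at least $L$, within distance $2n+2G<n^2$ of each other. Theorem B.1 excludes this with probability $1-o(1)$. Therefore
$$2^G\,\mathbb P(\mathbf X\text{ is good})\le\sum_e\mathbb P(\mathbf X^e\text{ is good})+o(1)\le1+o(1).$$
Since $G$ was arbitrary, the theorem follows. ∎

## D Formal statement of Theorem 3 and proofs

### D.1 Formal statement of Theorem 3

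We use the encoding of Chen, Wu and Fang, with extra zero coordinates as workspace. Let $K$ divide $N$, and let $k(i)\in[K]$ be congruent to $i$ modulo $K$. Token $i$ stores:

- the point $X_i$ and the constant $1$;
- the vector $\boldsymbol\lambda=(\log\pi_k)_{k\in[K]}$;
- the mean $\mu_{k(i)}$ and the number $c_{k(i)}=\|\mu_{k(i)}\|^2$;
- the unit vector $\mathbf e_{k(i)}\in\mathbb R^K$.

**Theorem D.1.** *Let $K\ge2$, $d,L\ge1$, $\rho\ge1$ and $0<\varepsilon<1$. There is a $4L$-layer transformer with the following property. For every $N$ divisible by $K$, all data with $\|X_i\|\le\rho$, and every initialization with $\|\mu_k\|\le\rho$ and $\pi_k\ge e^{-\rho}$, it returns the means and log weights of the $L$-th EM iterate within $\varepsilon$. The quantities $D$, $D'$, $M$ and the logarithms of the weight norms are bounded by a polynomial in $K$, $d$, $L$, $\rho$ and $\log(1/\varepsilon)$.*

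### D.2 Proof of Theorem D.1

Put $\eta=\varepsilon(11\rho^2d)^{-L}$.

*Polynomials from attention.* We use heads as sigmoid units (compare Giannou et al., 2023), together with the finite-difference device of Mhaskar (1996). Let $x$ be a token coordinate with $|x|\le\rho$. Take a head whose query is $ax-b$, and whose key and value at token $j$ are both the indicator of $k(j)=1$. Scaled by $(K-1)e^b$, its output is
$$\frac{e^{ax}}{1+e^{ax-b}/(K-1)}=e^{ax}+O(e^{2ax-b}).$$

Let $P$ have degree $p$ and coefficients of size $2^{O(p)}$. Then $P((e^{\gamma x}-1)/\gamma)$ is a linear combination of $e^{j\gamma x}$, $0\le j\le p$, with coefficients of size $(O(1)/\gamma)^p$. For $0<\gamma\le1/\rho$, it differs from $P(x)$ by at most $\gamma(2\rho)^{O(p)}$. Hence $p+1$ heads compute $P(x)$ within $\eta$ at every token, with $\log(1/\gamma)$ and $b$ polynomial in $p$, $\rho$ and $\log(1/\eta)$.

*Logarithms.* Let $\operatorname{clip}$ denote truncation to $[\frac12,1]$. For $x\in[2^{-q},1]$,
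$$\log x=\sum_{j=0}^{q-1}\log\operatorname{clip}(2^jx).$$
An MLP computes the clipped values exactly. On $[\frac12,1]$, the degree-$p$ Taylor polynomial of $\log$ at $1$ has error at most $2^{-p}$. Evaluate each summand within $\eta/q$. Then an MLP followed by an attention layer with $O(q\log(q/\eta))$ heads computes $\log x$ within $\eta$.

*One EM step.* An MLP can erase a coordinate, because $x-\operatorname{ReLU}(x)+\operatorname{ReLU}(-x)=0$. We use four layers.

1. One head has query $(X_i,1,\boldsymbol\lambda)$, key $(\mu_{k(j)},-c_{k(j)}/2,\mathbf e_{k(j)})$ and value $\mathbf e_{k(j)}$. Every residue occurs equally often, so this head returns $(w_{ik})_k$. The MLP forms the clipped multiples of these values and erases the old parameters.
2. The heads compute $(\log w_{ik})_k$. The MLP erases the clipped values.
3. One head has query $\mathbf e_{k(i)}$, key $(\log w_{jk})_k$ and value $X_j$, and returns the new $\mu_{k(i)}$. A second head averages $(w_{jk})_k$ uniformly and returns the new weights. The MLP forms their clipped multiples.
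4. The heads compute the new $\boldsymbol\lambda$ and $c_{k(i)}$. The MLP clears the workspace.

*Error propagation.* Let $E_t$ be the largest error, after $t$ steps, in the scores $\langle X_i,\mu_k\rangle-c_k/2+\lambda_k$. Thus $E_0=0$. Both the exact and the computed means have norm at most $\rho$.

Exact EM satisfies $w_{ik}\ge\pi_ke^{-2\rho^2}$. So for $L$ steps, all its weights and responsibilities are at least $e^{-\rho-2\rho^2L}$. While $E_t\le1/11$, the computed ones are within a factor $2$ of the exact ones. Hence $q=O(\rho^2L)$ covers every logarithm we need.

In step $t+1$, the log responsibilities and log weights have error at most $2E_t+\eta$. The means therefore have error at most $2\rho(2E_t+\eta)$. Each of the $d$ squares adds an error of at most $\eta$. Thus
$$E_{t+1}\le(4\rho^2+1)(2E_t+\eta)+d\eta/2\le10\rho^2d\,(E_t+\eta).$$
By induction, $E_t+\eta\le(11\rho^2d)^t\eta$, and in particular $E_t\le1/11$ for $t<L$. The final means and log weights have error at most $4\rho(E_{L-1}+\eta)\le\varepsilon$. The size bounds follow because $q$ and $\log(1/\eta)$ are polynomial in the stated parameters. ∎
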